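# Optimal Sensitivity Growth in Strings of Identical Multivariable Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how quickly the local sensitivity function of a symmetric bidirectional string must grow with its length $N$. The agents share a strictly proper rational transfer matrix, and use a common proper rational compensator that is independent of $N$. We characterise when such a compensator can stabilise every string. When one can, we find the optimal growth exponent of the $\mathscr H_\infty$-norm in terms of the Smith–McMillan indices of the agent. An imaginary axis pole of order $m\ge3$ contributes the exponent $m-2$, unless $m$ is odd and the agent has too few channels, in which case it contributes $m-1$.

## I. Introduction

A compensator for a growing network has to be chosen before the size of the network is known. This creates limitations that are absent from a single feedback loop. Pates and Yamamoto [1] studied them through the sensitivity function $S_N(s)$ at the free end of a string of $N$ identical scalar agents. They found that an open right half plane pole, or a triple imaginary axis pole, destabilises long strings. A double imaginary axis pole is tolerable, but leaves a narrow peak in $S_N$ that does not decay with $N$.

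It is natural to ask what becomes of this threshold, and of this peak, when each agent has several inputs and outputs. This covers vehicles that move in more than one dimension, and agents that send messages to their neighbours. We answer both questions for identical agents under a common linear time-invariant compensator.

*1) Stability.* The limit of two poles per channel only has to hold on average. For example, a triple integrator can be stabilised in strings of every length if it is accompanied by a single integrator.

*2) Growth of the $\mathscr H_\infty$-norm.* Sharing poles between channels makes the eigenvectors of the loop nearly parallel close to the pole, which magnifies the peak from [1] by a power of $N$. Our main result identifies the smallest possible power. It is always an integer, every nonnegative integer occurs, and it can depend on the parity of the order of the pole.

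The instability caused by three integrators is also established in [3], and for general graph families in [4]. These results concern scalar agents, or the same scalar law applied in each coordinate. Serial consensus [5] and collaborative protocols [6] restore stability by exchanging more information. Our stability condition gives the exact number of extra signals needed in the architecture considered here. It solves a downward gain margin problem, and is related to the infinite gain margin problem of Maeda and Vidyasagar [7], whose condition concerns the zeros of the plant.

On the performance side, scalar designs with bounded $S_N$ are given in [2], and power laws for network-wide gains of double integrator platoons in [8]. We are not aware of an earlier result that optimises the growth rate over all multivariable compensators.

## Notation

$\mathbb C_+$ is the open right half plane, $\|\cdot\|$ is the spectral norm, and $\|G\|_\infty=\sup_{s\in\mathbb C_+}\|G(s)\|$. We write $x_+=\max\{x,0\}$, and use $\oplus$ for block diagonal sums. The letter $c$ denotes positive constants that may change between occurrences and may depend on the plant and compensator.

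Near a point $p$ we put $z=s-p$, and let $\mathcal O$ be the ring of functions analytic near $z=0$. A matrix is *unimodular* if it and its inverse have entries in $\mathcal O$. If $H\in\mathcal O^{d\times d}$ and $\det H\not\equiv0$, then $\mathcal O^d/H\mathcal O^d$ is a vector space whose dimension is the order of vanishing of $\det H$. Multiplication by $z$ is nilpotent on this space, and its Jordan block sizes are the nonzero exponents in the local Smith form of $H$.

## II. Problem Description

Throughout, $P$ is a strictly proper real rational $q\times q'$ matrix, and $C$ is a proper real rational $q'\times q$ matrix. Let $B_N\in\mathbb R^{N\times N}$ have $1$ on the diagonal, $-1$ on the superdiagonal and $0$ elsewhere, and let $L_N=B_N^TB_N$. Following [1], we place $B_N^T\otimes P$ in negative feedback with $B_N\otimes C$. The local sensitivity function is the leading $q\times q$ block
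$$
S_N=\left[(I+L_N\otimes PC)^{-1}\right]_{1,1}.
$$
Write $\Sigma_k=(I+kPC)^{-1}$. Diagonalising $L_N$ gives
$$
S_N=\sum_{i=1}^N a_i\Sigma_{\lambda_i},\qquad \lambda_i=4\sin^2\theta_i,\quad a_i=\frac{4\cos^2\theta_i}{2N+1},\quad \theta_i=\frac{(2i-1)\pi}{4N+2}, \tag{1}
$$
where the weights $a_i$ sum to one.

We call $C$ *scalable* if the interconnection is internally stable for every $N$. A singular value decomposition of $B_N$ decouples the loop. Hence, by the usual stability test [10], $C$ is scalable if and only if
$$
\chi_k=\phi_P\,\phi_C\det(I+kPC)
$$
is Hurwitz whenever $k$ is an eigenvalue of some $L_N$. Here $\phi_P$ and $\phi_C$ are the pole polynomials of $P$ and $C$. These values of $k$ are dense in $(0,4)$.

At a pole $p$, the local Smith–McMillan form of $P$ can be written as
$$
P=U\begin{bmatrix}D^{-1}&0\\0&Z\end{bmatrix}V,\qquad D=\operatorname{diag}(z^{m_1},\dots,z^{m_r}),\quad m_1\ge\dots\ge m_r\ge0, \tag{2}
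$$
where $U,V$ are unimodular, and the possibly empty block $Z$ is analytic with $Z(0)=0$. We call $(m_1,\dots,m_r)$ the *indices* of $P$ at $p$. Indices equal to zero are kept in the list.

The pole has order $m_1$ and multiplicity $\sum m_i$. The number $r$ counts the channels available at $p$, and equals the normal rank of $P$ unless $p$ is also a zero.

## III. Results

### A. The Optimal Exponent

The following theorem shows that the indices determine both whether a scalable compensator exists and how slowly $\|S_N\|_\infty$ can grow.

**Theorem 1.** *Let $P$ be strictly proper and real rational. A scalable compensator exists if and only if $P$ has no poles in $\mathbb C_+$ and, at every imaginary axis pole,*
$$
m_1+\dots+m_r\le2r. \tag{3}
$$
*Suppose that these conditions hold. For each imaginary axis pole $p$ define*
$$
\beta(p)=\begin{cases}
0&\text{if }m_1\le2,\\
m_1-2&\text{if }m_1\ge3\text{ and }\sum_i\left(m_i-\lfloor m_1/2\rfloor\right)_+\le r,\\
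m_1-1&\text{otherwise,}
\end{cases}
$$
*and let $\beta=\max_p\beta(p)$, with $\beta=0$ if there are no such poles. Then every scalable compensator satisfies*
$$
\inf_N N^{-\beta}\|S_N\|_\infty>0,
$$
*and some scalable compensator satisfies*
$$
\sup_N N^{-\beta}\|S_N\|_\infty<\infty.
$$

The third case occurs only when $m_1$ is odd. We look at three examples before turning to the proof.

**Example 1.** Let
$$
P=\begin{bmatrix}s^{-3}&0\\0&s^{-1}\end{bmatrix},\qquad C=\varphi\begin{bmatrix}3s&-2\\1&0\end{bmatrix},\qquad \varphi=\frac{2s+1}{(0.1s+1)(0.05s+1)}.
$$
The indices at the origin are $(3,1)$, so $\beta=1$. The loop
$$
PC=\frac{\varphi}{s^2}\begin{bmatrix}3&-2/s\\s&0\end{bmatrix}
$$
has eigenvalues $\varphi/s^2$ and $2\varphi/s^2$. The scalar loop $k\varphi/s^2$ is closed loop stable for $0<k<13.875$ [1, Example 3], and it follows that $C$ is scalable.

If $\sigma_N$ and $\sigma_N'$ are the scalar string sensitivities of the two eigenvalues, then the $(1,2)$ entry of $S_N$ is $2(\sigma_N-\sigma_N')/s$. At $s=j\pi/(2N+1)$, the function $\sigma_N$ has the peak found in [1], while $\sigma_N'$ tends to zero. Division by $s$ turns this peak into growth of order $N$. By Theorem 1, no scalable compensator avoids such growth.

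**Example 2.** Allowing each agent to publish $\ell$ additional scalar signals is modelled by replacing $P$ with $P\oplus(s+1)^{-1}I_\ell$. This appends $\ell$ zeros to the indices. The matrix $S_N$ then covers the new signals, and the noise on them, as well as the physical outputs.

For $P=s^{-m}$ with $m\ge3$, a scalable compensator exists exactly when $\ell\ge\lceil m/2\rceil-1$. The optimal growth is $N^{m-2}$ for every such $\ell$.

The standard drag-free linearisation of a hovering quadrotor, with position and yaw as outputs, has indices $(4,4,2,2)$. A string of these vehicles therefore needs two additional signals, and its optimal growth is then $N^2$.

**Example 3.** The table lists some agents whose only closed right half plane pole is at the origin.

| Indices | Optimal growth |
|---|---|
| $(3,3)$ | no scalable compensator |
| $(3,3,0)$ | $N^2$ |
| $(3,3,0,0)$ | $N$ |
| $(5,5,0,0,0)$ | $N^4$ |
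| $(5,5,2,0,0,0)$ | $N^3$ |

The last two rows show that attaching an uncoupled double integrator to each agent can lower the exponent, even though it creates no slack in (3).

*Proof of Theorem 1.* Call an integer $b\ge0$ *admissible* at $p$ if
$$
m_1\le b+2\quad\text{and}\quad\sum_i(m_i-t)_+\le r,\qquad\text{where } t=\lfloor b/2\rfloor+1. \tag{4}
$$
Under (3), every even $b\geq0$ with $m_1\le b+2$ is admissible, because then $(m_i-t)_+\le m_i/2$. It follows that $\beta(p)$ is the least admissible integer. The result is now a consequence of Theorems 2 and 3 below, taking $C=0$ if $P$ is stable. ∎

### B. Limitations on Every Compensator

In this subsection we attach an integer $b$ to each scalable compensator and each imaginary axis pole. A dimension count shows that $b$ is admissible, and an estimate of the slowest mode in (1) shows that it forces growth of order $N^b$.

**Theorem 2.** *Let $C$ be a scalable compensator for $P$. Then $P$ has no poles in $\mathbb C_+$. At each imaginary axis pole, (3) holds, and there is an admissible $b$ such that $\|S_N\|_\infty\ge cN^b$ for all $N$.*

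*Proof.* Fix a pole $p$ of $P$ with $\operatorname{Re}p\ge0$.

*Stage 1: Isolating the pole.* Since $L_1=1$, internal stability implies that $\Sigma_1$, $\Sigma_1P$ and $C\Sigma_1$ are analytic at $p$. Riesz projections [11, Ch. II] give a unimodular $W$ such that $W^{-1}\Sigma_1W=\Sigma'\oplus\Sigma''$, where $\Sigma'$ is nilpotent and $\Sigma''$ is invertible at $z=0$.

Let $d$ be the size of $\Sigma'$, and put $H=\Sigma'(I-\Sigma')^{-1}$. Since $PC=\Sigma_1^{-1}-I$,
$$
W^{-1}PCW=H^{-1}\oplus G, \tag{5}
$$
where $H$ and $G$ are analytic and $H(0)$ is nilpotent.

We have $I-\Sigma_1=P(C\Sigma_1)$. By (2), all rows of $U^{-1}(I-\Sigma_1)$ after the first $r$ vanish at $z=0$. The rank of this matrix at $z=0$ is at least $d$, so $d\le r$.

Next, $P=\Sigma_1^{-1}(\Sigma_1P)$ implies
$$
(P\mathcal O^{q'}+\mathcal O^q)/\mathcal O^q\ \subseteq\ \Sigma_1^{-1}\mathcal O^q/\mathcal O^q\ \cong\ X:=\mathcal O^d/H\mathcal O^d.
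$$
By (2), the module on the left is isomorphic to $\bigoplus_i\mathcal O/z^{m_i}\mathcal O$. Consequently
$$
\sum_i(m_i-l)_+\le\dim z^lX\qquad\text{for all integers }l\ge0. \tag{6}
$$

*Stage 2: Locating the closed loop poles.* Let $n=\dim X\ge1$. By the Weierstrass preparation theorem, $\det(H(z)+kI)$ has $n$ zeros $z_1(k),\dots,z_n(k)$ near the origin for small complex $k$. Their elementary symmetric functions are analytic in $k$ and vanish at $k=0$.

For $k\ne0$ these zeros are poles of
$$
(I+kH^{-1})^{-1}=I-k(H+kI)^{-1},
$$
so each $p+z_a(k)$ is a pole of $\Sigma_k$.

The set of $k$ for which $\chi_k$ is Hurwitz is described by finitely many polynomial inequalities, and is dense in $(0,4)$. It therefore contains an interval $(0,k_0)$. Letting $k\downarrow0$ shows that $\operatorname{Re}p=0$.

For small $k>0$, every $z_a$ has negative real part, and $\sum z_a=O(k)$. Hence
$$
-ck\le\operatorname{Re}z_a(k)<0. \tag{7}
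$$
Since also $\sum z_a^2=O(k)$,
$$
\sum_a(\operatorname{Im}z_a)^2=\sum_a(\operatorname{Re}z_a)^2-\operatorname{Re}\sum_az_a^2=O(k).
$$
Thus the $i$th elementary symmetric function of the $z_a$ is $O(k^{i/2})$ as $k\downarrow0$. By analyticity the same estimate holds for complex $k$. It follows that $|z_a(k)|\le c|k|^{1/2}$ for all small complex $k$.

If $z$ is small and $h$ is an eigenvalue of $H(z)$, then $h$ is small and $z=z_a(-h)$ for some $a$. Therefore $|h|\ge c|z|^2$, and the matrix
$$
M=z^2H^{-1}
$$
has bounded eigenvalues near $z=0$. The coefficients of its characteristic polynomial are then in $\mathcal O$. In particular $\det M$, which has order $2d-n$, is analytic. Hence $\sum m_i\le n\le2d\le2r$, proving (3).

By the Cayley–Hamilton theorem, every power of $M$ is an $\mathcal O$-linear combination of $I,M,\dots,M^{d-1}$. We may therefore define $b$ to be the least nonnegative integer such that $z^bM^i$ is analytic for all $i\ge0$.

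*Stage 3: The integer $b$ is admissible.* We use a filtration from the theory of Littlewood–Richardson sequences of submodules [9, Ch. II], although no result of that theory is needed.

Let $\Lambda=\mathcal O^d$ and $\Lambda'=\sum_{i\ge0}M^i\Lambda$. Then $\Lambda\subseteq\Lambda'\subseteq z^{-b}\Lambda$, so $\Lambda'$ is free of rank $d$. Also $M\Lambda'\subseteq\Lambda'$, which means that $z^2\Lambda'\subseteq H\Lambda'$. Put
$$
Y=\Lambda'/H\Lambda,\qquad Q=Y/X=\Lambda'/\Lambda.
$$
Then $z^2Y\subseteq H\Lambda'/H\Lambda\cong Q$. Since $z^bQ=0$, we obtain $z^{b+2}Y=0$, and (6) gives $m_1\le b+2$.

For a finite-dimensional module $E$, define
$$
\tau_i(E)=\dim\left(z^iE/z^{i+1}E\right)=\dim\left(z^iE\cap\ker z\right).
$$
The second expression is monotone under inclusion, so $\tau_{i+2}(Y)=\tau_i(z^2Y)\le\tau_i(Q)$.

The space $F_i=X\cap z^iY$ is the kernel of the surjection $z^iY\to z^iQ$. Therefore
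$$
f_i:=\dim(F_i/F_{i+1})=\tau_i(Y)-\tau_i(Q)\le\tau_i(Y)-\tau_{i+2}(Y).
$$
Summing over even $i$, and using that $Y$ has $d$ generators, gives
$$
\sum_{i\text{ even}}f_i\le\tau_0(Y)\le d. \tag{8}
$$

With $t$ as in (4), we have $F_{2t+1}=0$. Put $K_i=F_{2i+1}\cap\ker z^{t-i}$ for $0\le i\le t$. For $i<t$, multiplication by $z$ defines a map $F_{2i+1}\to F_{2i+2}/K_{i+1}$ whose kernel lies in $K_i$. Hence
$$
\dim K_i\ge f_{2i+1}+\dim K_{i+1}.
$$
The kernel of $z^t$ on $X$ contains $K_0$, so its dimension is at least $\sum_{i\text{ odd}}f_i$. Since $\dim X=\sum_if_i$, (8) gives $\dim z^tX\le d\le r$. Together with (6), this proves (4).

*Stage 4: The size of one mode.* Since $S_N(\infty)=I$, we always have $\|S_N\|_\infty\ge1$. It is therefore enough to treat $b\ge1$ and large $N$.

Choose $\delta>0$ so that the constructions of Stages 1 and 2 are valid on $|z|\le\delta$. We also require that on this disc $\det H$ vanishes only at $0$, and the spectral radius of $H$ is less than $k_0$. Define
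$$
\Pi=W(I_d\oplus0)W^{-1},\qquad R_k(z)=\Sigma_k(p+z)\Pi(z),\qquad \mu(k)=\max_{|\omega|\le\delta}\|R_k(j\omega)\|.
$$
By (5), $R_k=W\left(H(H+kI)^{-1}\oplus0\right)W^{-1}$. For $|\omega|\le\delta$, the matrix $H(j\omega)+kI$ is invertible for $0<k<k_0$ by stability, and for $k\ge k_0$ by the choice of $\delta$. Thus $\mu$ is finite and continuous on $(0,4]$.

The Cayley–Hamilton recurrence gives a constant $\gamma$ with $\|z^bM^i\|\le c\gamma^i$ for all $i$ and all small $z$. Let $\Phi_i$ be the value of $z^bM^i$ at $z=0$. By the minimality of $b$, some $\Phi_i$ is nonzero. If $\rho>\sqrt\gamma$ and $z=\rho\sqrt k$, then as $k\downarrow0$,
$$
z^b(I+kH^{-1})^{-1}=\sum_{i\ge0}(-\rho^{-2})^iz^bM^i\longrightarrow\sum_{i\ge0}(-\rho^{-2})^i\Phi_i.
$$
The limit is a nonzero power series in $\rho^{-2}$, so we can fix a $\rho$ at which it does not vanish. Then, for small $k>0$,
$$
\|R_k(\rho\sqrt k)\|\ge ck^{-b/2}. \tag{9}
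$$

We now bound the same quantity from above. For small $k$, we have $\|R_k\|\le c$ on $|z|=\delta$. The maximum principle gives $\|R_k\|\le c+\mu(k)$ on the right half of the disc. On the left half we apply it to $\Theta R_k$, where
$$
\Theta(z)=\prod_{a=1}^n\frac{z-z_a}{z+\bar z_a}.
$$
On that half disc $\Theta R_k$ is analytic by Cramer's rule, and $|\Theta|\le1$. Hence $\|\Theta R_k\|\le c+\mu(k)$ there.

Let $\Omega$ be the union of the open discs of radius $k$ centred at the $z_a$. Outside $\Omega$, (7) gives
$$
|z+\bar z_a|\le|z-z_a|+2|\operatorname{Re}z_a|\le c|z-z_a|,
$$
so $|\Theta|$ is bounded below. It follows that $\|R_k\|\le c(1+\mu(k))$ on $\partial\Omega$.

This boundary has length at most $2\pi nk$, and its distance from $\rho\sqrt k$ is at least $\rho\sqrt k-k$. Cauchy's formula on $\{|z|<\delta\}\setminus\overline\Omega$ therefore gives
$$
\|R_k(\rho\sqrt k)\|\le c+c\sqrt k\,(1+\mu(k)).
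$$
Since $b\ge1$, comparison with (9) shows that, for small $k>0$,
$$
\mu(k)\ge ck^{-(b+1)/2}. \tag{10}
$$

*Stage 5: The other modes cannot cancel it.* For small $k$, (5) shows that $\mu(k)$ differs by a bounded amount from $\sup_{0<|\omega|\le\delta}\|\Sigma_k(p+j\omega)\|$. This supremum is a semialgebraic function of $k$ by the Tarski–Seidenberg theorem. Every positive semialgebraic function is asymptotic, as $k\downarrow0$, to a constant multiple of a power of $k$ [12, Appendix A.2]. By (10), there is thus a $c_0>0$ such that
$$
\mu(k)\sim c_0k^{-\alpha},\qquad\alpha\ge(b+1)/2\ge1.
$$
By continuity, $\mu(k)\le ck^{-\alpha}$ on all of $(0,4]$.

In (1) we have $a_i\le a_1$ and $\lambda_i/\lambda_1\ge4(2i-1)^2/\pi^2$. For fixed $i$, we also have $a_i/a_1\to1$ and $\lambda_i/\lambda_1\to(2i-1)^2$. Dominated convergence now gives
$$
\lim_{N\to\infty}\sum_{i=2}^N\frac{a_i\mu(\lambda_i)}{a_1\mu(\lambda_1)}=\sum_{i\ge2}(2i-1)^{-2\alpha}\le\frac{\pi^2}{8}-1<\frac12.
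$$
Apply the triangle inequality to $S_N\Pi=\sum a_iR_{\lambda_i}$. Since $\Pi$ is bounded, for large $N$ we obtain
$$
\|S_N\|_\infty\ge c\,a_1\mu(\lambda_1)\ge cN^{2\alpha-1}\ge cN^b.\qquad∎
$$

### C. A Compensator that Attains the Bound

We now show that admissibility is the only obstruction. As in Example 1, the design makes the loop similar, near each pole, to a collection of damped double integrators. The main task is to keep the condition number of the similarity within $O(|z|^{-b})$.

**Theorem 3.** *Suppose that $P$ has no poles in $\mathbb C_+$ and at least one on the imaginary axis. Suppose also that at each imaginary axis pole $p$, (3) holds and $b_p$ is admissible. Then there is a proper real rational $C$ such that $\chi_k$ is Hurwitz for all $k\in(0,4]$, and*
$$
\|S_N\|_\infty\le cN^{\max_pb_p}\qquad\text{for all }N.
$$

*Proof.* Fix $p$, write $b=b_p$, and let $t$ be as in (4). Repeatedly increase the smallest index by one until the indices sum to $2r$, and call the results $\tilde m_i\ge m_i$.

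The new indices still satisfy (4). Only indices equal to $0$ or $1$ are increased, which settles the case $t\ge2$. If $t=1$, the sum in (4) changes only once all indices are positive, and it then ends at $\sum\tilde m_i-r=r$.

*Stage 1: A triangular model.* We claim that there are integers $0\le\nu_1\le\dots\le\nu_r\le b$ and a lower triangular polynomial matrix $A$ with unit diagonal such that
$$
H_0=z^2T^{-1}AT,\qquad T=\operatorname{diag}(z^{\nu_1},\dots,z^{\nu_r}), \tag{11}
$$
is polynomial and has local Smith form $\tilde D=\operatorname{diag}(z^{\tilde m_i})$.

Let $X=\bigoplus_i\mathcal O/z^{\tilde m_i}\mathcal O$, with its basis of Jordan chains $x,zx,\dots,z^{m-1}x$. We will give each basis vector a *level* in $\{0,\dots,b+1\}$, strictly increasing along each chain. If $F_l$ is the span of the basis vectors of level at least $l$, then $zF_l\subseteq F_{l+1}$. We will also find generators $e_i\in F_{\nu_i}$, for $1\le i\le r$, such that for all $l\geq0$,
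$$
F_l=\operatorname{span}\left(\{e_i:\nu_i\ge l\}\cup\{ze_i:\nu_i\ge l-1\}\right). \tag{12}
$$

This suffices for the claim. Since $z^2e_k\in F_{\nu_k+2}$, we can write
$$
z^2e_k=\sum_i(\alpha_{ik}+\alpha'_{ik}z)e_i,
$$
where $\alpha_{ik}=0$ unless $\nu_i\ge\nu_k+2$, and $\alpha'_{ik}=0$ unless $\nu_i\ge\nu_k+1$. The matrix $H_0=z^2I-[\alpha_{ik}+\alpha'_{ik}z]$ then has the form (11). The generators define a surjection $\mathcal O^r/H_0\mathcal O^r\to X$, which is an isomorphism because both spaces have dimension $2r$.

To construct the generators, we first allocate a number $g$ of them to each chain. For a chain of length $m\ge1$ put
$$
g^-=\begin{cases}(m-t)_+&b\text{ odd},\\ \lfloor m/2\rfloor&b\text{ even},\end{cases}\qquad g^0=\min\{\lceil m/2\rceil,m-1\},\qquad g^+=m-1.
$$
Then $g^-\le g^0\le g^+$. We have $\sum g^-\le r$, by (4) for odd $b$ and by $\sum m=2r$ for even $b$. We also have $\sum g^+\ge r$, since there are at most $r$ chains. We can therefore choose integers $g$ with $\sum g=r$ such that one of the following holds:

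(i) $g^0\le g\le g^+$ for every chain.

(ii) $g^-\le g\le g^0$ for every chain.

Call a chain a *host* if $2g\ge m$. A host receives consecutive levels, and is covered by $g$ distinct pairs of consecutive vectors. Exactly $2g-m$ of its vectors belong to two pairs, and we call these *slots*.

Call the other chains *guests*. The first $m-2g$ vectors of a guest are its *singles*. Its remaining vectors receive consecutive levels and are split into $g$ disjoint consecutive pairs.

Since $\sum(2g-m)=0$, there are as many singles as slots. We now choose the levels and pairs so that each single is matched with a slot of the same level.

In case (i), every guest has length one. Start each host at level $0$, match singles and slots arbitrarily, and give each single the level of its slot. This covers $b=0$, where all chains have length two.

In case (ii) with $b\ge1$, consider a guest with $u=m-2g$ singles. Give the singles the levels $1,3,\dots,2u-1$, and give any remaining vectors the levels $2u,\dots,2(m-g)-1$. Since $g\ge g^-$, we have $m-g\le t$, so these levels are at most $2t-1\le b+1$. Every single has an odd level $l\le b$: for odd $b$ this follows from $u\le t$, and for even $b$ from $u=1$.

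Still in case (ii), a host with a slot has odd length $m\ge3$ and exactly one slot. Counting positions from zero, that slot can be placed at any of the positions $1,3,\dots,m-2$. To match a single of level $l\le m-2$, start the host at level $0$ and use position $l$. If $l>m-2$, start it at level $l-m+2$ and use position $m-2$; its last level is then $l+1\le b+1$. Hosts without slots start at level $0$.

In both cases, each pair supplies one generator. If the first vector $x$ of the pair is not a slot, the generator is $x$. If it is a slot, the generator is $x+y$, where $y$ is the matching single. Its number $\nu_i$ is the level of $x$, which is at most $b$. Number the generators in order of increasing $\nu_i$.

The right side of (12) is clearly contained in $F_l$. For the reverse inclusion, use downward induction on $l$, and consider the four kinds of basis vector of level $l$.

1. A paired vector of a guest is a generator or $z$ times a generator.
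2. A host vector that is second in some pair equals $ze_i-zy$, where $\nu_i=l-1$ and $y$ is zero or a single of level $l-1$. The vector $zy$ is zero, lies in $F_{l+1}$, or is of the first kind.
3. Every other host vector is itself a generator.
4. A single is the difference of a generator and a slot, and slots are of the second kind.

This proves (12), and hence the claim.

*Stage 2: Constructing the compensator.* Let $\Delta=\operatorname{diag}(1,2,\dots,r)$ and $H=(1+z)^{-1}\Delta H_0$. By Stage 1, $H=U_1\tilde DV_1$ for unimodular $U_1,V_1$. With $U,V,D$ from (2), define the local compensator
$$
C_p=V^{-1}\begin{bmatrix}D\tilde D^{-1}(V_1U_1)^{-1}&0\\0&0\end{bmatrix}U^{-1}.
$$
Its pole at $p$ has multiplicity $2r-\sum m_i$, possibly zero, and order at most two. Moreover
$$
PC_p=U\left(V_1H^{-1}V_1^{-1}\oplus0\right)U^{-1}.
$$

The triangular matrix $\Delta A$ has distinct constant diagonal entries, so $\Delta A=\Psi\Delta\Psi^{-1}$ for a unimodular $\Psi$. Put $J=U(V_1T^{-1}\Psi\oplus I)$. Then $z^bJ$ and $J^{-1}$ are analytic, and
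$$
J^{-1}PC_pJ=\frac{1+z}{z^2}\left(\Delta^{-1}\oplus0\right).
$$

Carry out this construction at every imaginary axis pole, making conjugate choices at conjugate poles and real choices at the origin. Now choose a proper real rational $C_0$, with no other closed right half plane poles, such that at each $p$,
$$
C_0-C_p=O(z^{m_1+b}).
$$
To obtain it, use the denominator $(s+1)^{n_0}\prod_p(s-p)^2$ and find the numerator by Hermite interpolation. The number of interpolation conditions is independent of $n_0$, so $C_0$ is proper for large $n_0$.

Near $p$ we now have
$$
\frac{z^2}{1+z}J^{-1}PC_0J=(\Delta^{-1}\oplus0)+O(z^2).
$$
The nonzero eigenvalues of the constant term are simple. Riesz projections therefore give an analytic similarity $I+O(z^2)$ that separates them from each other and from the remaining block. Absorbing this similarity into $J$, we obtain
$$
J^{-1}PC_0J=\operatorname{diag}(h_1^{-1},\dots,h_r^{-1})\oplus G,\qquad \|J\|\,\|J^{-1}\|\le c|z|^{-b}, \tag{13}
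$$
where $G$ is analytic and, for $i=1,\dots,r$,
$$
h_i=i\,\xi_i^2,\qquad\xi_i=z-\tfrac12z^2+O(z^3).
$$

*Stage 3: Stability.* If $x=\operatorname{Re}z$, then $\operatorname{Re}(z-z^2/2)=x(1-x)+|z|^2/2$. Hence we can choose disjoint discs $|s-p|\le\delta$ on which (13) holds, and on which $\operatorname{Re}\xi_i>0$ whenever $\operatorname{Re}z\ge0$ and $z\ne0$. At these points $h_i\notin(-\infty,0]$.

Set $C=\epsilon C_0$. Choose $\epsilon>0$ so that $4\epsilon\|G\|\le1/2$ on each disc, and $4\epsilon\|PC_0\|\le1/2$ on the rest of the closed right half plane.

Let $k\in(0,4]$. Outside the discs, $\chi_k$ has no zeros with $\operatorname{Re}s\geq0$, by the small gain bound. Inside a disc,
$$
\det(I+kPC)=\det(I+k\epsilon G)\prod_{i=1}^r\left(1+\frac{k\epsilon}{h_i}\right).
$$
This is nonzero for $\operatorname{Re}z\ge0$, $z\ne0$, and has a pole of order exactly $2r$ at $z=0$. Since $C_0$ and $C_p$ have the same principal part, $\phi_P\phi_C$ has a zero of order exactly $2r$ there. Thus $\chi_k$ is Hurwitz.

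*Stage 4: The norm bound.* On the imaginary axis, outside any fixed neighbourhoods of the poles, $\Sigma_k$ is bounded uniformly in $k\in[0,4]$. This follows from Stage 3 and compactness. By (1), the same bound holds for $S_N$, so only small $z$ remain.

By (1) and (13), $J^{-1}S_NJ$ is block diagonal, and the block belonging to $G$ has norm at most two. Each other block is a scalar string sensitivity
$$
\sigma_N=\left[h(hI+L_N)^{-1}\right]_{1,1},\qquad h=h_i/\epsilon.
$$
Write $h=4\sinh^2(\kappa/2)$, where $\kappa=\sqrt{i/\epsilon}\,\left(z-z^2/2+O(z^3)\right)$ is analytic. The $n$th entry of the first column of $(hI+L_N)^{-1}$ is proportional to $\sinh((N+1-n)\kappa)$. Normalising gives the formula used in [1], [13], in the form
$$
\sigma_N=\sinh\kappa\,\tanh\left((N+\tfrac12)\kappa\right)-h/2. \tag{14}
$$

Fix $\eta>0$ so small that $(N+\frac12)|\kappa|\le1$ whenever $|z|\le\eta/N$. On this disc, $\sigma_N$ is analytic and bounded independently of $N$. Hence $S_N$ is analytic on the punctured disc, and Stage 3 shows that it is also analytic at the centre. On the boundary, (13) gives $\|S_N\|\le cN^b$. The maximum principle extends this bound to the whole disc.

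Finally, let $z=j\omega$ be small, with $|\omega|\ge\eta/N$. Then $\operatorname{Re}\kappa\ge c\omega^2$, so $(N+\frac12)\operatorname{Re}\kappa\ge c|\omega|$. Since $|\tanh v|\le\coth(\operatorname{Re}v)$ for $\operatorname{Re}v>0$, the hyperbolic tangent in (14) is $O(1/|\omega|)$. As $\sinh\kappa=O(|\omega|)$, the function $\sigma_N$ is again uniformly bounded. By (13),
$$
\|S_N(p+j\omega)\|\le c|\omega|^{-b}\le cN^b.
$$
Since $S_N$ is stable, these imaginary axis bounds prove the theorem. ∎

## IV. Conclusions

For strings of identical strictly proper rational agents under one proper rational compensator, the pole locations and local Smith–McMillan indices decide whether every length can be stabilised. When it can, they also give the exact optimal growth exponent of the local sensitivity function. Additional channels can restore stability when an imaginary axis pole has order $m\ge3$. They cannot bring the growth of the full block $S_N$ below $N^{m-2}$, and for odd $m$ a shortage of channels costs one further power of $N$. We have not optimised the constants in these rates, or considered compensators that vary with position or time.
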